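# Convergence of backpropagation for Hilbert feedforward neural networks with slowly vanishing learning rates and unbounded weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper strengthens Zhao's convergence theorem for the Hilbert parallel overrelaxation backpropagation (HPORBP) algorithm when the first layer is logistic or hyperbolic tangent. For any depth and any data, we remove the square summability of the learning rates altogether, provided that the weights above the first layer stay bounded. The first-layer weights may diverge. For two-layer networks with linear output and linearly independent functional inputs, we prove convergence with no assumption on the weights, for any width and any initialization. This covers all nonincreasing learning rates allowed by Zhao's theorem and, for one output, learning rates as large as $a_0i^{-2/5}$. We also obtain convergence rates. The main tools are two gradient inequalities that remain valid at infinity.

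**Keywords:** functional data; feedforward neural network; learning algorithm; convergence; Łojasiewicz inequality

## 1. Introduction

Feedforward neural networks are often trained on curves, signals and other functional data, which are naturally elements of a Hilbert space. For such data, Zhao [1] introduced Hilbert feedforward neural networks (HFNNs) and the HPORBP algorithm, building on Mangasarian and Solodov [2]; see also [3]. The main result, [1, Theorem 3.4], assumes that the error functional $\phi$ is bounded below and has a bounded Lipschitz gradient, and that the learning rates satisfy

$$\sum_i\alpha_i=\infty,\qquad \sum_i\alpha_i^2<\infty. \tag{1.1}$$

Its proof uses the same gradient conditions for the individual errors. Its conclusions about the weights $\mathbf w^i$ are:

1. $\{\phi(\mathbf w^i)\}$ converges;
2. $\nabla\phi(\mathbf w^i)\to0$;
3. every accumulation point of $\{\mathbf w^i\}$ is stationary.

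These hypotheses have been relaxed for related methods. Bertsekas and Tsitsiklis [4] do not need bounded gradients. Li, Milzarek and Qiu [5, Proposition 3.3] replace square summability by $\sum\alpha_i^3<\infty$, which allows $\alpha_i\asymp i^{-\gamma}$ with $1/3<\gamma\le1$. Both works require globally Lipschitz gradients. Summability can be dropped by Sard-type arguments if all the iterates are bounded or the objective is coercive; see Benaïm [6] and Bolte *et al.* [7].

However, the error of a sigmoid network is not coercive, and its weights can diverge. If the output layer is linear, its gradient is in general neither bounded nor Lipschitz. In particular, the theorem of [1] does not cover the network in the experiments of [1]. Results that address these difficulties include the following, all for full gradients. Mu and Klabjan [8] bound the smallest gradient along gradient descent with state-dependent steps. Do, Jentzen and Kuckuck [9] prove directional convergence of gradient flows. Chatterjee [10] obtains zero error for linearly independent inputs from special initial weights.

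In this paper, we prove conclusions (1)–(3) in two new situations.

- **No summability (Theorem 3.3).** For any depth and any data, $\alpha_i\to0$ and $\sum\alpha_i=\infty$ suffice if the weights above the first layer are bounded. Neither condition on $\alpha_i$ can be dropped, and the statement is false for the general functionals of [1, 5].
- **No assumption on the weights (Theorem 3.9).** For two layers with linear output and linearly independent inputs, every nonincreasing sequence satisfying (1.1) suffices. With one output, so does every nonsummable sequence with $\alpha_i\le a_0(i+1)^{-2/5}$, for a suitable $a_0>0$. Linear independence is generic in an infinite-dimensional space.

The key is an inequality $\operatorname{dist}(\phi,\mathcal C)\le K\|\nabla\phi\|$, with $\mathcal C$ a finite set, that holds on unbounded regions. The Sard theorems and gradient inequalities at infinity for semialgebraic functions [11, 12] involve $\|\mathbf w\|\,\|\nabla\phi\|$ instead, which is too weak here. Our proof of Lemma 3.2 adapts Kurdyka's method of curves of nearly minimal gradient [13] to exponential coordinates. The use of regular values as barriers follows [6, 7], and the use of linear independence at stationary points goes back to Gori and Tesi [14].

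Section 2 recalls the networks and the algorithm. Section 3 proves the convergence theorems. Section 4 gives examples on sharpness, and Section 5 concludes.

## 2. Hilbert parallel overrelaxation backpropagation algorithm

### 2.1. Hilbert feedforward neural networks

Let $\mathcal H$ be a real Hilbert space, and let $(\xi_k,\eta_k)\in\mathcal H^n\times\mathbb R^q$, $k=1,\dots,p$, be the data. The first activation is $\sigma(t)=1/(1+e^{-t})$ or $\sigma(t)=\tanh t$. Put $s(t)=\sigma(+\infty)$ for $t\ge0$ and $s(t)=\sigma(-\infty)$ for $t<0$. In both cases,

$$|\sigma|\le1,\qquad 0<\sigma'\le1,\qquad |\sigma''|\le2\sigma',\qquad |\sigma-s|\le2\sigma'. \tag{2.1}$$

**Definition 2.1.** The first layer has weights $U=(u_1,\dots,u_S)\in(\mathcal H^n)^S$. On the $k$th sample it computes
$$a_{jk}=\langle u_j,\xi_k\rangle,\qquad h_{jk}=\sigma(a_{jk}),\qquad h_k=(h_{1k},\dots,h_{Sk}).$$
The remaining trainable weights, called the *upper weights*, form a vector $V\in\mathbb R^d$. With $\mathbf w=(V,U)$, the individual errors are
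$$\phi_k(\mathbf w)=\Phi_k(h_k,V),$$
where each $\Phi_k\ge0$ is real analytic on $\mathbb R^S\times\mathbb R^d$.

This includes the squared error of every HFNN of [1] whose first activation is $\sigma$ and whose other activations are analytic.

### 2.2. The parallel algorithm

The *components* of $\mathbf w$ are the $d$ real entries of $V$, followed by the $nS$ entries of $U$ in $\mathcal H$. Let $m=d+nS$, and let $\partial_\mu$ be the partial gradient in the $\mu$th component. The following is Algorithm 3.1 of [1], the form of HPORBP treated by the theorem there, without its stopping test.

**Algorithm 2.2.** Fix a partition $J_1,\dots,J_T$ of $\{1,\dots,p\}$ and learning rates $\alpha_i>0$. At iteration $i$, processor $l$ starts from $\mathbf w^i$ and visits each $k\in J_l$ once, in any order. For each $k$, it performs
$$w_\mu\leftarrow w_\mu-\alpha_i\,\partial_\mu\phi_k(\mathbf w),\qquad \mu=1,\dots,m,$$
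always at its most recent point $\mathbf w$. Then $\mathbf w^{i+1}$ is the average of the $T$ final points with coefficients $|J_l|/p$.

As in [1], the objective is $\phi=\sum_kc_k\phi_k$, where $c_k=|J_l|/p$ for $k\in J_l$. Write
$$F_i=\phi(\mathbf w^i),\qquad g_i=\|\nabla\phi(\mathbf w^i)\|,\qquad t_i=\sum_{j<i}\alpha_j.$$
If $\mathbf w^{i,k,\mu}$ is the intermediate point at which $\partial_\mu\phi_k$ is evaluated, then

$$\mathbf w^{i+1}=\mathbf w^i-\alpha_i\big(\nabla\phi(\mathbf w^i)-e^i\big),\qquad e^i_\mu=\sum_kc_k\big[\partial_\mu\phi_k(\mathbf w^i)-\partial_\mu\phi_k(\mathbf w^{i,k,\mu})\big]. \tag{2.2}$$

Suppose that $\|\nabla^2\phi\|\le L$ on the segment $[\mathbf w^i,\mathbf w^{i+1}]$ and $L\alpha_i\le1/8$. Then Taylor's formula and $g_i\|e^i\|\le g_i^2/8+2\|e^i\|^2$ give

$$F_{i+1}\le F_i-\tfrac34\alpha_ig_i^2+3\alpha_i\|e^i\|^2. \tag{2.3}$$

## 3. Convergence of the Hilbert parallel overrelaxation backpropagation algorithm

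The letter $C$ denotes positive constants that do not depend on the iteration indices. We begin with a lemma on real sequences.

**Lemma 3.1.** Let $\alpha_i\to0$, $\sum\alpha_i=\infty$, $0\le\varepsilon_i\to0$ and $F_i,g_i\ge0$. Suppose that, for a finite set $\mathcal C$, some $K>0$ and all large $i$,

$$F_{i+1}\le F_i-\tfrac12\alpha_ig_i^2+\alpha_i\varepsilon_i^2,\qquad \min\{1,\operatorname{dist}(F_i,\mathcal C)\}\le Kg_i. \tag{3.1}$$

Then $F_i\to F_*\in\mathcal C$. Moreover, for all large $N$ and all $i>N$,
$$|F_i-F_*|\le C\Big(\sup_{j\ge N}\varepsilon_j+\frac1{t_i-t_N}\Big).$$

*Proof.* Fix $z\notin\mathcal C$. For large $i$, we have $F_{i+1}\le F_i$ whenever $F_i$ lies in a fixed small neighborhood of $z$. Also $F_{i+1}\le F_i+o(1)$ in every case. Hence, for large $i$, $F_i\le z$ implies $F_{i+1}\le z$. So $z$ cannot lie strictly between $\liminf F_i$ and $\limsup F_i$, and therefore $F_i$ has a limit $F_*\in[0,\infty]$. If $F_*\notin\mathcal C$, then $\liminf g_i>0$, and (3.1) forces $F_i\to-\infty$. Thus $F_*\in\mathcal C$.

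Put $D_i=F_i-F_*$, $\kappa=1/(2K^2)$ and $\beta=\kappa^{-1/2}\sup_{j\ge N}\varepsilon_j$. For large $N$ and $i\ge N$, we have $|D_i|\le1$, $\beta\le1$, $2\kappa\alpha_i\le1$ and
$$D_{i+1}\le D_i-\kappa\alpha_i(D_i^2-\beta^2).$$
If some $D_i<-\beta$, the sequence decreases from then on, which contradicts $D_i\to0$. So $D_i\ge-\beta$.

The right-hand side is nondecreasing in $D_i\le1$ and equals $\beta$ at $D_i=\beta$. Hence $x_i=\max\{D_i-\beta,0\}$ satisfies $x_{i+1}\le x_i-\kappa\alpha_ix_i^2$. As long as $x_{i+1}>0$, this gives $1/x_{i+1}\ge1/x_i+\kappa\alpha_i$. Therefore $x_i\le1/(\kappa(t_i-t_N))$. □

### 3.1. Networks of arbitrary depth

We use the structure $\mathbb R_{\rm an}^{\mathbb R}$ generated over the real field by the restrictions of analytic functions to compact boxes and by all real powers $y\mapsto y^\lambda$, $y>0$. "Definable" refers to this structure. We need the following facts [15, 16].

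- **(F1)** The structure is o-minimal. In particular, definable subsets of $\mathbb R$ are finite unions of points and intervals. Definable functions of one variable are $C^1$ off a finite set and have one-sided limits in $[-\infty,\infty]$. Definable choice and $C^1$ cell decomposition hold.
- **(F2)** If $y:I\times(0,1)\to(0,\infty)$ is definable, there is a finite set of exponents with the following property. For each $z\in I$, there is $\lambda$ in this set such that $y(z,\epsilon)/\epsilon^\lambda$ has a finite positive limit as $\epsilon\downarrow0$.

**Lemma 3.2.** For every $B>0$, there are a finite set $\mathcal C$ and $K>0$ such that
$$\operatorname{dist}(\phi(\mathbf w),\mathcal C)\le K\|\nabla\phi(\mathbf w)\|\qquad\text{for all }U\text{ and all }|V|\le B.$$

*Proof.* The functional $\phi$ depends on $u_j$ only through its orthogonal projection onto $\operatorname{span}\{\xi_k\}$. We may therefore regard $\phi$ as a function of finitely many orthonormal coordinates $x=(x_\nu)$, which include the entries of $V$.

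Put $y_\nu=e^{x_\nu}$. Each $e^{a_{jk}}$ is a product of real powers of the $y_\nu$, and $\sigma(a_{jk})$ and $\sigma'(a_{jk})$ are rational functions of $e^{a_{jk}}$. On $Z=\{|V|\le B\}$, the entries of $V$ are logarithms of variables in a compact subinterval of $(0,\infty)$, and $(h_k,V)$ stays in a compact box. Hence $\phi$ and $\|\nabla\phi\|$, restricted to $Z$, are definable functions of $y$. The set $I=\phi(Z)$ is a bounded interval, and
$$\Gamma(z)=\inf\{\|\nabla\phi(x)\|:x\in Z,\ \phi(x)=z\}$$
is definable on $I$.

We first show that $\Gamma$ has finitely many zeros. Otherwise, it vanishes on an open interval. For $z$ in that interval and $0<\epsilon<1$, choose definably $y(z,\epsilon)$ such that $x=\log y$ lies in $Z$, $\phi(x)=z$ and $\|\nabla\phi(x)\|<\epsilon$.

By cell decomposition, there are an open interval $I_1$ and a continuous $\zeta>0$ with the following property. On $\{z\in I_1,\ 0<\epsilon<\zeta(z)\}$, each $y_\nu$ is $C^1$ and $\partial_zy_\nu$ has constant sign. By (F2) and the pigeonhole principle, there are $z_1<z_2$ in $I_1$ such that $y_\nu(z_1,\cdot)$ and $y_\nu(z_2,\cdot)$ have the same exponent for every $\nu$. For small $\epsilon$, the curve $z\mapsto x(z,\epsilon)$ has monotone coordinates on $[z_1,z_2]$. Therefore
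$$z_2-z_1=\int_{z_1}^{z_2}\langle\nabla\phi(x),\partial_zx\rangle\,dz\le\epsilon\sum_\nu\Big|\log\frac{y_\nu(z_2,\epsilon)}{y_\nu(z_1,\epsilon)}\Big|.$$
The sum stays bounded as $\epsilon\downarrow0$, which is a contradiction.

Next, for each $z$ with $\Gamma(z)>0$, choose definably $y(z)$ such that $x(z)=\log y(z)\in Z$, $\phi(x(z))=z$ and $\|\nabla\phi(x(z))\|\le2\Gamma(z)$. Let $\mathcal C$ consist of the zeros of $\Gamma$, the endpoints of $I$ and the finitely many points near which $y$ is not $C^1$. Differentiating $\phi(x(z))=z$ gives
$$1\le2\Gamma(z)\|x'(z)\|,\qquad z\in I\setminus\mathcal C.$$
As $z$ tends to $z_0\in\mathcal C$ from one side, the definable function $(z-z_0)y_\nu'(z)/y_\nu(z)$ has a limit. By l'Hôpital's rule, this limit equals $\lim\log y_\nu(z)/\log|z-z_0|$, which is finite by (F2). Hence $\operatorname{dist}(z,\mathcal C)\|x'(z)\|$ is bounded on $I\setminus\mathcal C$, and so $\operatorname{dist}(z,\mathcal C)\le K\Gamma(z)$. □

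**Theorem 3.3.** Consider any network of Definition 2.1 and any data. Suppose that
$$\alpha_i\to0,\qquad\sum_i\alpha_i=\infty,$$
and that the upper weights $\{V^i\}$ generated by Algorithm 2.2 are bounded. Then conclusions (1)–(3) hold. Moreover, with $F_*=\lim F_i$, for all large $N$ and all $i>N$,

$$|F_i-F_*|+g_i^2\le C\Big(\sup_{j\ge N}\alpha_j+\frac1{t_i-t_N}\Big). \tag{3.2}$$

*Proof.* Let $B=1+\sup_i|V^i|$. On the convex set $\{|V|\le B\}$, the first and second derivatives of each $\phi_k$ are bounded. Let $L>0$ bound $\|\nabla^2\phi\|$ there. For large $i$, induction over the updates shows that all intermediate points lie in this set and within $C\alpha_i$ of $\mathbf w^i$. Thus $\|e^i\|\le C\alpha_i$. By (2.3) and Lemma 3.2, (3.1) holds with $\varepsilon_i=C\alpha_i$. Lemma 3.1 gives (1) and the bound on $|F_i-F_*|$.

Put $\bar\alpha=\sup_{j\ge N}\alpha_j$, with $N$ so large that $L\bar\alpha\le1/8$. Let $i'$ be the first index with $L(t_{i'}-t_i)\ge1/4$, so that $L(t_{i'}-t_i)\le1/2$. By (2.2), $g_{j+1}\ge(1-L\alpha_j)g_j-C\alpha_j^2$. Hence $g_j\ge g_i/2-C\bar\alpha$, and so $g_i^2\le8g_j^2+C\bar\alpha^2$, for $i\le j<i'$. Multiplying by $\alpha_j$, summing and using (3.1), we obtain
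$$g_i^2\le C|F_i-F_{i'}|+C\bar\alpha^2.$$
This proves (3.2). Letting $i\to\infty$ and then $N\to\infty$ gives (2), and (3) follows by continuity. □

**Remark 3.1.** The hypothesis on $V^i$ is automatic in the following two cases.

- The network has one layer, or its upper weights are frozen. The hypotheses of [1] on $\phi$ then hold, and Theorem 3.3 simply replaces $\sum\alpha_i^2<\infty$ by $\alpha_i\to0$.
- All activations are logistic or hyperbolic tangent, and $\lambda|V|^2/2$, $\lambda>0$, is added to each squared error. An upper weight is then updated by $v\leftarrow(1-\alpha_i\lambda)v-\alpha_ib$, where $b$ is bounded as soon as the weights of the higher layers are. Boundedness follows by induction from the top layer down.

### 3.2. Two-layer networks without assumptions on the weights

In this subsection, **the inputs $\xi_1,\dots,\xi_p$ are linearly independent, and the network has two layers with linear output.** Thus $V=(v_1,\dots,v_S)$ with $v_j\in\mathbb R^q$, and
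$$r_k=\sum_jh_{jk}v_j-\eta_k,\qquad\phi_k=\tfrac12|r_k|^2,$$
$$\nabla_{v_j}\phi_k=h_{jk}r_k,\qquad\nabla_{u_j}\phi_k=\sigma'(a_{jk})\langle v_j,r_k\rangle\xi_k.$$
Put $\Lambda_i=1+|V^i|$. A constant is called *structural* if it depends only on the data, the architecture and the partition.

Let $\xi_1^*,\dots,\xi_p^*$ be biorthogonal to the inputs. Pairing $\nabla_{u_j}\phi$ with $\xi_k^*$ gives, with a structural $C$,

$$\sigma'(a_{jk})\,|\langle v_j,r_k\rangle|\le C\|\nabla\phi(\mathbf w)\|. \tag{3.3}$$

**Lemma 3.4.** There are structural constants $C$ and $\theta\in(0,1]$ such that $\alpha_i\Lambda_i^2\le\theta$ implies

$$\|e_U^i\|+\Lambda_i|e_V^i|\le C\big(\alpha_i\Lambda_i^2g_i+\alpha_i\Lambda_i\sqrt{F_i}\big), \tag{3.4}$$
$$F_{i+1}\le F_i-\tfrac12\alpha_ig_i^2+C\alpha_i^3\Lambda_i^2F_i, \tag{3.5}$$
$$F_{i+1}\le\max\{F_i,\ 4\phi(0)+2\}. \tag{3.6}$$

*Proof.* We omit the index $i$. An update at a point $\mathbf w'=(V',U')$ changes $V'$ by at most $C\alpha(1+|V'|)$. So, for small $\theta$, the whole iteration takes place in the convex set $\{1+|V'|\le2\Lambda\}$. There, the $VV$, $VU$ and $UU$ blocks of $\nabla^2\phi_k$ have norms at most $C$, $C\Lambda$ and $C\Lambda^2$. With $\delta=\Lambda\|U'-U\|+|V'-V|$, it follows that
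$$\|\nabla_U\phi_k(\mathbf w')-\nabla_U\phi_k(\mathbf w)\|\le C\Lambda\delta,\qquad|\nabla_V\phi_k(\mathbf w')-\nabla_V\phi_k(\mathbf w)|\le C\delta.$$
We have $\|\nabla_U\phi_k(\mathbf w)\|\le Cg$ by (3.3), and $|\nabla_V\phi_k(\mathbf w)|\le C\sqrt F$. Hence one update increases $\delta$ by at most $C\alpha(\Lambda g+\sqrt F+\Lambda^2\delta)$. A processor makes at most $mp$ updates, and $\alpha\Lambda^2\le1$. So $\delta\le C\alpha(\Lambda g+\sqrt F)$ throughout, which proves (3.4).

For small $\theta$, (2.3) applies with $L=C\Lambda^2$. Together with (3.4), it gives (3.5).

Finally, $\langle V,\nabla_V\phi\rangle=\sum_kc_k\langle r_k,r_k+\eta_k\rangle\ge F-\phi(0)$. If $F\ge2\phi(0)+1$, this gives $g^2\ge F/(4\Lambda^2)$. The last term of (3.5) is at most $C\theta^2\alpha F/\Lambda^2$, so $F_{i+1}\le F$ for small $\theta$. If $F<2\phi(0)+1$, then $F_{i+1}\le(1+C\theta^3)F\le2F$. □

**Lemma 3.5.** If $\sum\alpha_i^3<\infty$, then $\Lambda_i^2=O(1+t_i)$.

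*Proof.* While a processor updates $V$ on one sample, the hidden output $h$ is fixed, and the rows of the matrix $V$ evolve independently. Let $x$ be a row, $y$ its target and $r=\langle x,h\rangle-y$. Updating $x_j$ multiplies the current residual by $1-\alpha_ih_j^2$. So the updated row is $x^+=x-\alpha_irh+O(\alpha_i^2|r|)$. For large $i$,
$$|x^+|^2\le|x|^2-2\alpha_ir(r+y)+C\alpha_i^2(|r||x|+r^2)\le(1+C\alpha_i^3)|x|^2+C\alpha_i.$$
Here we used $-2r(r+y)\le y^2-r^2$ and $C\alpha_i^2|r||x|\le\frac12\alpha_ir^2+\frac12C^2\alpha_i^3|x|^2$. Since $|\cdot|^2$ is convex, averaging over the processors gives $|V^{i+1}|^2\le(1+C\alpha_i^3)|V^i|^2+C\alpha_i$. The claim follows by iteration. □

The Hessian need not be bounded along the iterates, so the usual proof that $g_i\to0$ is not available. The next lemma replaces it.

**Lemma 3.6.** The structural constant $\theta$ can be chosen so that the following holds. If $\alpha_i\to0$, $\sum\alpha_i=\infty$, $\alpha_i\Lambda_i^2\le\theta$ for all large $i$, and $\{F_i\}$ converges, then $g_i\to0$.

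*Proof.* Let $K_0=2\sqrt{pq}$. Note that $\alpha_i\Lambda_i\le\sqrt{\theta\alpha_i}\to0$. For small $\theta$, (3.4) and (3.5) give
$$\|e^i\|\le g_i/K_0+o(1),\qquad F_{i+1}\le F_i-\alpha_i\big(g_i^2/2-o(1)\big).$$
In particular, $\liminf g_i=0$. Suppose that $\limsup g_i>K_0\delta$ for some $\delta>0$. Then there are arbitrarily large $N<N'$ with
$$g_N<\delta,\qquad\delta\le g_i\le K_0\delta\quad(N<i<N'),\qquad g_{N'}>K_0\delta.$$
Below, $o(1)$ refers to $N\to\infty$ and is uniform in $N\le i\le N'$. We have
$$t_{N'}-t_N\le\alpha_N+4\delta^{-2}(F_{N+1}-F_{N'})=o(1),$$
and hence $\ell:=\sum_{N\le i<N'}\|\mathbf w^{i+1}-\mathbf w^i\|=o(1)$.

Let $R(\mathbf w)=(\sqrt{c_k}\,r_k)_k\in\mathbb R^{pq}$, so that $\nabla\phi=(DR)^*R$, and put $J=DR(\mathbf w^N)$. We claim that, for $\|\mathbf w-\mathbf w^N\|\le\ell$,

$$DR(\mathbf w)=J(I+E)+E',\qquad\|E\|+\|E'\|\le C\ell. \tag{3.7}$$

Indeed, $|\sigma''|\le2\sigma'$ gives $\sigma'(a_{jk})=\sigma'(a^N_{jk})(1+\tau_{jk})$ with $|\tau_{jk}|\le C\ell$. Let $E(\dot V,\dot U)$ have zero $V$-part and $u_j$-part $\sum_k\tau_{jk}\langle\dot u_j,\xi_k\rangle\xi_k^*$. The $k$th block of the remainder $E'(\dot V,\dot U)$ is then
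$$\sqrt{c_k}\sum_j\Big[\sigma'(a_{jk})\langle\dot u_j,\xi_k\rangle(v_j-v_j^N)+(h_{jk}-h_{jk}^N)\dot v_j\Big],$$
which proves (3.7).

Put $y_i=J^*R(\mathbf w^i)$ and $A=J^*J$. Since $R(\mathbf w^i)$ is bounded, (3.7) gives $\nabla\phi(\mathbf w^i)=(I+E^*)y_i+o(1)$. Thus $y_i=\nabla\phi(\mathbf w^i)+o(1)$ for $N\le i<N'$, and $\|y_{N'}\|\ge K_0\delta-o(1)$. Integrating (3.7) along $[\mathbf w^i,\mathbf w^{i+1}]$ and using (2.2), we obtain, for $N\le i<N'$,
$$y_{i+1}=(I-\alpha_iA)y_i+\alpha_iAz_i+\alpha_iJ^*f_i,$$
where $\|z_i\|\le\|e^i\|+o(1)\le\delta+o(1)$ and $|f_i|=o(1)$. Since $\Lambda_N\le2\Lambda_i$, we also have $\alpha_i\|A\|\le C\theta\le1$ for small $\theta$.

Let $b$ be a unit eigenvector of $A$ with eigenvalue $\lambda\ge0$. Then $|\langle J^*f_i,b\rangle|\le\sqrt\lambda\,|f_i|\le(1+\lambda)|f_i|$, so
$$|\langle y_{i+1},b\rangle|\le(1-\alpha_i\lambda)|\langle y_i,b\rangle|+\alpha_i\lambda(\delta+o(1))+\alpha_i\,o(1).$$
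As $\|y_N\|<\delta$, induction gives $|\langle y_{N'},b\rangle|\le\delta+o(1)$, uniformly in $b$. The vector $y_{N'}$ lies in the range of $J^*$, which has an orthonormal basis of at most $pq$ eigenvectors of $A$. Hence $\|y_{N'}\|\le\sqrt{pq}\,\delta+o(1)$, a contradiction. □

From now on, $\theta$ is fixed. For $q=1$, let $\mathcal C_0$ be the finite set of least-squares values

$$\frac12\min_{x\in\mathbb R^Q}\sum_{k\in P}c_k\Big(\sum_{j\in Q}x_js_{jk}-\eta_k\Big)^2, \tag{3.8}$$

where $P\subseteq\{1,\dots,p\}$, $Q\subseteq\{1,\dots,S\}$ and $s_{jk}\in\{\sigma(-\infty),\sigma(+\infty)\}$. Note that $0\in\mathcal C_0$.

**Lemma 3.7.** Let $q=1$.

(i) There is a structural $K$ such that $\min\{1,\operatorname{dist}(\phi(\mathbf w),\mathcal C_0)\}\le K\|\nabla\phi(\mathbf w)\|$ for every $\mathbf w$.

(ii) For every $B>0$, there is $C$ such that $|\langle V,\nabla_V\phi(\mathbf w)\rangle|\le C\|\nabla\phi(\mathbf w)\|$ whenever $\phi(\mathbf w)\le B$.

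*Proof.* Equip $\mathbb R^p$ with the inner product $\sum_kc_kx_ky_k$, so that $2\phi=|r|^2$. Put
$$g=\|\nabla\phi(\mathbf w)\|,\quad s_{jk}=s(a_{jk}),\quad s_j=(s_{jk})_k,\quad\rho_k=\sum_jv_j(h_{jk}-s_{jk}),\quad b_j=\langle r,s_j\rangle.$$
Then $r+\eta=\sum_jv_js_j+\rho$. From (2.1), (3.3) and $\partial\phi/\partial v_j=\sum_kc_kr_kh_{jk}$, we get

$$|r_k\rho_k|\le Cg,\qquad\min\{1,|v_j|\}\,|b_j|\le Cg. \tag{3.9}$$

There are only finitely many matrices $(s_{jk})$, so the constants from linear algebra below are structural.

(i) We may assume that $g$ is below a small structural constant. Let
$$P=\{k:|\rho_k|<|r_k|\},\qquad Q=\{j:|b_j|<\min\{1,|v_j|\}\}.$$
By (3.9), the numbers $\rho_k$ $(k\in P)$, $r_k$ $(k\notin P)$, $b_j$ $(j\in Q)$ and $v_j$ $(j\notin Q)$ are all $O(\sqrt g)$. Also $v_jb_j=O(g)$ for $j\notin Q$.

Let a tilde mean that the entries outside $P$ are set to zero. Let $\Pi$ be the orthogonal projection onto $\{\tilde s_j:j\in Q\}^\perp$. For every $j$, we have $\langle\tilde r,\tilde s_j\rangle=b_j+O(\sqrt g)$. Hence $|(I-\Pi)\tilde r|=O(\sqrt g)$. Moreover, the vector $\zeta=\tilde\rho+\sum_{j\notin Q}v_j\tilde s_j$ satisfies $|\zeta|=O(\sqrt g)$ and $\langle\tilde r,\zeta\rangle=O(g)$. Since $\Pi\tilde\eta=\Pi\zeta-\Pi\tilde r$,
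$$|\Pi\tilde\eta|^2=|\tilde r|^2-|(I-\Pi)\tilde r|^2-2\langle\tilde r,\zeta\rangle+2\langle(I-\Pi)\tilde r,\zeta\rangle+|\Pi\zeta|^2=2\phi+O(g).$$
As $\frac12|\Pi\tilde\eta|^2\in\mathcal C_0$, (i) follows.

(ii) Let $P'=\{k:|\rho_k|\le1\}$ and $Q'=\{j:|v_j|>1\}$. Since $r$ is bounded, so is the vector $(\sum_{j\in Q'}v_js_{jk})_{k\in P'}$. It therefore equals $(\sum_{j\in Q'}\hat v_js_{jk})_{k\in P'}$ for some bounded numbers $\hat v_j$. Put $\hat v_j=v_j$ for $j\notin Q'$.

Then $|\hat v_j|\le C\min\{1,|v_j|\}$ for all $j$, and $r_k+\eta_k=\sum_j\hat v_js_{jk}+\rho_k$ for $k\in P'$. For $k\notin P'$, (3.9) gives $r_k=O(g)$. Using (3.9) again,
$$\langle V,\nabla_V\phi\rangle=\langle r,r+\eta\rangle=\sum_j\hat v_jb_j+O(g)=O(g).\qquad\square$$

These inequalities improve the growth bound of Lemma 3.5.

**Lemma 3.8.** Let $q=1$, $\gamma\in[2/5,1]$ and $\alpha_i\le a(i+1)^{-\gamma}$. If $\alpha_i\Lambda_i^2\le\theta$ for $N\le i<N'$, then
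$$\Lambda_{N'}\le C\big(\Lambda_N+\log(N'+2)+\omega\big),\qquad\omega=\sum_{i=1}^{N'}i^{-2\gamma}.$$
Here $C$ depends only on structural constants and on upper bounds for $a$ and $F_N$.

*Proof.* By (3.6), there is a bound $F_i\le B$ for $N\le i\le N'$. Put $\bar\Lambda=\max_{N\le i\le N'}\Lambda_i$. For $N\le i<N'$, we have $g_i\le C\Lambda_i$ and hence $\alpha_ig_i\le C$. Lemma 3.7(i) gives $\operatorname{dist}(F_i,\mathcal C_0)\le Cg_i$.

Consider the block of indices $N\le i<N'$ with $2^\nu\le i+1<2^{\nu+1}$. Let $\tau=2^{-\nu}+C_1\bar\Lambda2^{-\gamma\nu}$, with $C_1$ so large that (3.5) yields
$$F_{i+1}\le F_i-\tfrac12\alpha_ig_i^2+\tfrac14\alpha_i\tau^2$$
on this block. Define
$$\psi(x)=\int_0^x\frac{dz}{\operatorname{dist}(z,\mathcal C_0)+\tau}.$$
Since $\tau\ge2^{-\nu}$, we have $0\le\psi\le C(\nu+1)$ on $[0,B]$.

If $g_i<\tau$, then $\psi(F_{i+1})-\psi(F_i)\le\alpha_i\tau/4$. If $g_i\ge\tau$, then $F_{i+1}\le F_i-\alpha_ig_i^2/4$, and the denominator is at most $Cg_i$ on $[F_i-\alpha_ig_i^2/4,F_i]$. In that case, $\psi(F_i)-\psi(F_{i+1})\ge\alpha_ig_i/C$. In both cases,
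$$\alpha_ig_i\le C\big(\psi(F_i)-\psi(F_{i+1})+\alpha_i\tau\big).$$
The learning rates in the block sum to at most $a2^{(1-\gamma)\nu}$. So the block contributes at most $C(\nu+1+\bar\Lambda2^{(1-2\gamma)\nu})$ to $\sum\alpha_ig_i$. Summing over $2^\nu\le N'$ gives

$$\sum_{N\le i<N'}\alpha_ig_i\le C\big(\log^2(N'+2)+\bar\Lambda\omega\big). \tag{3.10}$$

Now expand $|V^{i+1}|^2$ by (2.2). We have $|\langle V^i,\nabla_V\phi\rangle|\le Cg_i$ by Lemma 3.7(ii). By (3.4), $|\langle V^i,e_V^i\rangle|\le C(g_i+\alpha_i\Lambda_i)$ and $|\nabla_V\phi-e^i_V|\le C$. Therefore
$$|V^{i+1}|^2\le|V^i|^2+C(\alpha_ig_i+\alpha_i^2\Lambda_i).$$
Summing and using (3.10), we get $\bar\Lambda^2\le C(\Lambda_N^2+\log^2(N'+2)+\bar\Lambda\omega)$. Solving for $\bar\Lambda$ proves the lemma. □

**Theorem 3.9.** Consider a two-layer network of any width, with linear output, linearly independent inputs and any initial weights $\mathbf w^0$. There is $a_0>0$, depending only on structural constants and $\mathbf w^0$, with the following property. Suppose that $\sum\alpha_i=\infty$ and that one of these conditions holds:

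- **(a)** $\alpha_i=o(i^{-1/2})$ and $\sum\alpha_i^2<\infty$, as is the case for every nonincreasing sequence satisfying (1.1);
- **(b)** $q=1$ and $\alpha_i=o(i^{-1/2})$;
- **(c)** $q=1$ and $\alpha_i\le a_0(i+1)^{-2/5}$ for all $i$.

Then conclusions (1)–(3) hold for Algorithm 2.2.

If $q=1$, then $F_*=\lim F_i$ is one of the values (3.8). If, in addition, $\alpha_i=O(i^{-\gamma})$ with $\gamma\in[2/5,1]$, then $|V^i|=O(\log i+i^{1-2\gamma})$, and for all large $N$ and all $i>N$,

$$|F_i-F_*|\le C\Big(N^{-\gamma}\log N+N^{1-3\gamma}+\frac1{t_i-t_N}\Big). \tag{3.11}$$

*Proof.* We first show that $\alpha_i\Lambda_i^2\le\theta$ for all large $i$. In cases (a) and (b), $\sum\alpha_i^3<\infty$ and $t_i=o(i^{1/2})$. So $\alpha_i\Lambda_i^2\to0$ by Lemma 3.5.

In case (c), we prove the inequality for all $i$ by induction. Take $a_0\le\theta/\Lambda_0^2$, so that it holds for $i=0$. If it holds for all $i<N'$, then Lemma 3.8 with $N=0$, $a=1$ and $\gamma=2/5$ gives $\Lambda_{N'}\le C_2(N'+1)^{1/5}$. The constant $C_2$ is independent of $a_0$ and $N'$. Hence $\alpha_{N'}\Lambda_{N'}^2\le C_2^2a_0\le\theta$, provided that also $a_0\le\theta/C_2^2$.

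By (3.6), $\{F_i\}$ is bounded. In case (a), the last term of (3.5) is $O(\alpha_i^2)$. It is therefore summable, and $\{F_i\}$ converges. If $q=1$, then (3.5) and Lemma 3.7(i) give (3.1) with $\varepsilon_i=C\alpha_i\Lambda_i\to0$. So $F_i\to F_*\in\mathcal C_0$ by Lemma 3.1. In all cases, Lemma 3.6 now gives (2), and (3) follows.

Finally, Lemma 3.8 with a fixed large $N$ gives the bound on $|V^i|$. Thus $\varepsilon_i=O(i^{-\gamma}\log i+i^{1-3\gamma})$, and Lemma 3.1 gives (3.11). □

**Corollary 3.10.** Under the hypotheses of Theorem 3.9, let $q=1$ and $F_*\ne\phi(0)$. Then either $\|\mathbf w^i\|\to\infty$, or $\{\mathbf w^i\}$ converges in norm to a network with zero error and $F_i=O(e^{-\kappa t_i})$ for some $\kappa>0$.

*Proof.* Each component of $U$ moves along the span of the corresponding components of the inputs. So the iterates lie in a finite-dimensional affine space. Unless $\|\mathbf w^i\|\to\infty$, they have an accumulation point $\bar{\mathbf w}$, which is stationary. Since $F_*\neq\phi(0)$, we have $\bar V\ne0$. Then (3.3) gives $\phi(\bar{\mathbf w})=0$, and $4\kappa\phi\le\|\nabla\phi\|^2\le C\phi$ on a ball around $\bar{\mathbf w}$, for some $\kappa>0$.

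For large $i$ with $\mathbf w^i$ in this ball, (3.4) and (3.5) give
$$F_{i+1}\le(1-\kappa\alpha_i)F_i,\qquad\|\mathbf w^{i+1}-\mathbf w^i\|\le C\alpha_i\sqrt{F_i}\le C'\big(\sqrt{F_i}-\sqrt{F_{i+1}}\big).$$
Start from a late iterate close enough to $\bar{\mathbf w}$. By telescoping, the sequence stays in the ball and has finite length. Both assertions follow. □

**Remark 3.2.** Let $q=1$ and $\alpha_i\asymp i^{-\gamma}$ with $1/2<\gamma\le1$. Taking $N=\lfloor i/2\rfloor$ in (3.11), or $N=\lfloor\sqrt i\rfloor$ if $\gamma=1$, gives
$$|F_i-F_*|=O(1/t_i).$$
This covers the setting of the experiments in [1]. There, the inputs $2t+1$, $\sin3t$, $2t^2$, $\cos(2t+1)$ and $t^3$ are linearly independent in $L^2[0,1]$, and $\alpha_i\asymp1/i$.

**Remark 3.3.** Let $\alpha_i\asymp i^{-1/2}$. Sum the first inequality of (3.1) over $i\le j<2i$, and use (3.2) or (3.11) with $N=\lfloor i/2\rfloor$. This shows that $\min_{i\le j<2i}g_j^2$ is $O(1/i)$ under Theorem 3.3, and $O(i^{-1}\log^2i)$ under Theorem 3.9(c). The general bounds, which concern larger problem classes, have order $i^{-2/3}$ for shuffled gradient methods on smooth sums [17] and $i^{-1/2}$ for gradient descent on two-layer networks [8].

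## 4. Examples

In this section, $T=1$ and the samples are visited in their natural order.

**Example 4.1 (Both conditions on the learning rates in Theorem 3.3 are needed).** Take one logistic neuron with linear output weight $v$, inputs $\xi_1=\xi_2=0$ and targets $1,-1$. Let $v^0=-2$ and $0<\alpha_i<4$. With $z_i=v^i/2$ and $\beta_i=\alpha_i/4$, we have
$$z_{i+1}=(1-\beta_i)^2z_i-\beta_i^2,\qquad g_i=|z_i|\le1.$$
If $g_i\to0$, the recursion forces $\alpha_i\to0$. Since $z_i\le-\prod_{j<i}(1-\beta_j)^2$, it also forces $\sum\alpha_i=\infty$.

**Example 4.2 (Theorem 3.3 fails for general functionals).** Let $\chi$ be smooth with compact support and $\chi(x)=x$ on $[-1,1]$. On $\mathbb R^2$, with $x$ updated before $y$, take
$$\phi_1=-\phi_3=\chi(x)\cos y,\qquad\phi_2=-\phi_4=\chi(x)\sin y,\qquad\phi_5=\tfrac12\chi(x)^2+\sin\log(1+y^2).$$
These functions are bounded and have bounded Lipschitz gradients, and $\phi=\phi_5$. Let $\alpha_i=(i+i_0)^{-1/4}$ with $i_0$ large, $x^0=0$ and $y^0=8/\alpha_0$.

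Suppose that $|x|\le\alpha$ and $y\ge8/\alpha$ at iteration $i$, where $\alpha=\alpha_i$. Up to $O(\alpha^3)$, the values of $x$ after the first four samples are
$$x_1=x-\alpha\cos y,\quad x_2=x_1-\alpha\sin y,\quad x_3=x-\alpha\sin y,\quad x_4=x.$$
Over these samples, $y$ increases by
$$\alpha(x_1-x_3)\sin y+\alpha(x_4-x_2)\cos y+O(\alpha^4)=\alpha^2+O(\alpha^4).$$
The fifth sample multiplies $x$ by $1-\alpha$ and changes $y$ by at most $\alpha^2/4$. Since $\alpha_i-\alpha_{i+1}=O(\alpha^5)$, both assumed inequalities persist, and $\alpha_i^2/2\le y^{i+1}-y^i\le2\alpha_i^2$. Thus $x^i\to0$, and $y^i\to\infty$ with vanishing increments. So $\{\phi(\mathbf w^i)\}$ does not converge.

**Example 4.3 (The weights can diverge, and the exponent in Remark 3.2 is optimal).** Take one logistic neuron with linear output, two orthonormal inputs and targets $1,-1$. The two outputs cannot have opposite signs, so $\phi>0$ everywhere. Choose $\mathbf w^0$ in the nonempty open set $\{\phi<\phi(0)\}$, and let $\alpha_i=a(i+1)^{-\gamma}$ with $1/2<\gamma\le1$.

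For small $a$, the proof of Theorem 3.9(c) gives $\alpha_i\Lambda_i^2\le\theta$ for all $i$. Then (3.5) gives $F_*\le F_0+C\sum\alpha_i^2<\phi(0)$. By Corollary 3.10, $\|\mathbf w^i\|\to\infty$.

Suppose that $|F_i-F_*|=O(t_i^{-1-\epsilon})$ for some $\epsilon>0$. Since $\Lambda_i=O(\log i)$ and $3\gamma-1>1-\gamma$, (3.5) gives $\sum_{j\ge i}\alpha_jg_j^2=O(t_i^{-1-\epsilon'})$ for some $\epsilon'>0$. The Cauchy–Schwarz inequality on the blocks $\{i:2^\nu\le t_i<2^{\nu+1}\}$ then gives $\sum\alpha_ig_i<\infty$. By (2.2) and (3.4), the sequence $\{\mathbf w^i\}$ has finite length, which is a contradiction.

## 5. Conclusions

For networks of any depth with a logistic or hyperbolic tangent first layer and bounded upper weights, the conclusions of [1, Theorem 3.4] hold whenever $\alpha_i\to0$ and $\sum\alpha_i=\infty$. Neither condition can be dropped. For two-layer networks with linear output and linearly independent functional inputs, the conclusions hold without any assumption on the weights. With one output, the limiting error belongs to an explicit finite set, and it is approached at the rate $O(1/t_i)$ for $\alpha_i\asymp i^{-\gamma}$, $1/2<\gamma\le1$. We do not know whether the exponent $2/5$ in Theorem 3.9(c) is optimal.
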